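# A weighted kernel function with a large-update bound below √n for block-structured monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds of kernel-based interior-point methods for monotone linear complementarity problems grow at least like $\sqrt n$. We add a one-sided term to the kernel function of Benhadid and Merahi and equip it with weights that depend on the iterate. Suppose that the matrix is given as the sum of a positive semidefinite block-diagonal matrix, with blocks of size at most $k$, and a matrix of rank at most $r$, where $1\le r\le n$. For fixed kernel and update parameters, and from a strictly feasible point with unit complementarity products, the resulting large-update method needs $O\big(k^3\sqrt r\,(1+\log\frac nr)^3\log\frac n\varepsilon\big)$ iterations. Any other strictly feasible start changes only the last logarithm. Every monotone problem admits $k=1$, $r=n$, which gives $O(\sqrt n\log\frac n\varepsilon)$. For bounded $k$ and $r$, the dependence on $n$ is polylogarithmic.

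*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 90C51, 90C06.

*Keywords.* Linear complementarity, Kernel function, Large-update methods, Lewis weights, Complexity bound.

## 1. Introduction

The monotone linear complementarity problem (LCP) covers linear optimization (LO), convex quadratic optimization and many equilibrium models. Large instances often consist of many small subproblems, such as scenarios or players, which interact through a few common quantities.

In 1989, Kojima et al. [10] proved the iteration bound $O(\sqrt n\log\frac n\varepsilon)$ for monotone LCP with small updates. For large updates, the kernel functions of Peng et al. [15] and Bai et al. [2] lead to $O(\sqrt n\log n\log\frac n\varepsilon)$; see Lesaja and Roos [12] for LCP. In 2005, Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood by treating small and large complementarity products separately.

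In 2014, Lee and Sidford [11] replaced $n$ by the rank of the constraint matrix for LO, up to logarithmic factors. A primal-dual version is due to van den Brand et al. [4]. When there are many blocks, each with its own constraints, this rank grows with the number of blocks. Structured interior-point methods, such as those of Zhao [16] and Gordon [6], make an iteration cheaper, but their iteration bounds still grow polynomially with the full dimension. Cutting-plane methods in the coupling variables avoid this growth. Their bounds are at least linear in the number of coupling variables, and each round solves all the subproblems.

In 2024, Benhadid and Merahi [3] studied the kernel function
$$\psi_\beta(t)=\frac{t^2-1}{2}-\beta\log t+(1-\beta)\frac{t^{1-q}-1}{q-1},\qquad q>1,\ \beta\in[0,1].$$
For fixed $\beta\in(0,1)$, they obtained $O(qn^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ iterations with large updates and $O(q^2\sqrt n\log\frac n\varepsilon)$ with small updates.

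In 2026, Ma et al. [13] improved the dependence on the handicap for sufficient LCP; in the monotone case their bound keeps the factor $\sqrt n$. Jiang et al. [9] solved LO in matrix multiplication time by recentering with randomized coordinate steps instead of Newton steps.

In this paper we replace the factor $qn^{\frac{q+1}{2q}}$ of [3] by
$$k^3\sqrt r\,\Big(1+\log\frac nr\Big)^3,$$
for fixed $q$, whenever the matrix is given as a block-diagonal part with blocks of size at most $k$ plus a part of rank at most $r$ (Theorem 6.3). With the trivial splitting, this matches [1, 10] for every monotone LCP. If $k^6r\le n^{1-a}$ for a fixed $a>0$, it is smaller than $\sqrt n$ by a power of $n$. To our knowledge, such a bound is new even for block-angular LO.

Several ingredients are borrowed:

- Regularized Lewis weights, and the joint control of a global and a local norm, come from [11, 4].
- The fixed-point computation of the weights is that of Cohen and Peng [5]. Block versions of Lewis weights appear in [7, 14].
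- The one-sided term of our kernel expresses the idea of [1].
- Square-root coordinates are used as in target-following methods [8].

The new ingredient is the choice of weights. They are built from the coupling matrix after the blocks have been eliminated, and a small part of each block's weight is shared among its indices. We show that correcting the distance to these weights moves them by less than the correction itself (Lemmas 4.2 and 5.1).

Section 2 states the problem and the algorithm. Sections 3 and 4 introduce the kernel function and the weights and prove their properties. Section 5 analyzes one step, and Section 6 counts the iterations. Examples and closing remarks follow in Sections 7 and 8.

Products, quotients and functions of vectors are taken componentwise. We write $e$ for the all-one vector, $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. A subscript $S\subseteq[n]$ selects entries of a vector or rows of a matrix. Norms are Euclidean for vectors and Frobenius for matrices. A contraction is a matrix of spectral norm at most $1$. Positive semidefinite matrices need not be symmetric.

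## 2. Preliminaries

Let $n\ge2$, let $M\in\mathbb R^{n\times n}$ be positive semidefinite and let $b\in\mathbb R^n$. We look for $(x,s)$ with
$$s=Mx+b,\qquad x\ge0,\quad s\ge0,\qquad xs=0. \tag{1}$$
A pair is *strictly feasible* if $s=Mx+b$ and $x,s>0$. As in [3], one such pair $(x^0,s^0)$ is given. We are also given a splitting
$$M=B+UV^T,\qquad U,V\in\mathbb R^{n\times r},\quad \operatorname{rank}U=r\ge1. \tag{2}$$
Here $B$ is positive semidefinite and block diagonal with respect to a partition of $[n]$ into *blocks* of size at most $k$. The letter $J$ always denotes a block.

**Remark 2.1.** The choice $B=0$, $U=I$, $V=M^T$ is always possible, with $k=1$ and $r=n$. Also, requiring $B$ to be positive semidefinite at most doubles $r$. Indeed, $h^TBh=h^TMh\ge0$ on $\ker V^T$, so the negative spectral part of $(B+B^T)/2$ has rank at most $r$. This part is block diagonal and can be moved into the second term of (2).

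For a strictly feasible pair and $\mu>0$, put
$$p=\sqrt{xs/\mu},\qquad D=\operatorname{diag}\big(\sqrt{x/s}\big),$$
$$Q=2(I+DMD)^{-1}-I,\qquad Q_0=2(I+DBD)^{-1}-I.$$
If $N$ is positive semidefinite, then $\|(I-N)h\|\le\|(I+N)h\|$ for all $h$. Hence $Q$, $Q_0$ and the diagonal blocks of $Q_0$ are contractions.

Given $\xi\in\mathbb R^n$, consider the Newton system
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\mu p\xi .$$
We call the move to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ *the step $\xi$*. The scaled directions $d_x=p\Delta x/x$ and $d_s=p\Delta s/s$ satisfy $d_s=DMDd_x$ and $d_x+d_s=2\xi$. Therefore, with $\hat p=p+\xi$ and $u=Q\xi$,
$$x^+=x\,\frac{\hat p+u}{p},\qquad s^+=s\,\frac{\hat p-u}{p},\qquad \frac{x^+s^+}{\mu}=\hat p^2-u^2. \tag{3}$$

Section 3 defines a kernel function $\psi$, numbers $\tau$ and $K$, and positive weights $\tilde w=\tilde w(x,s)$. The scaled vector and the proximity function are
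$$v=\sqrt{\frac{xs}{\mu\tilde w}},\qquad \Phi=\sum_{i=1}^n\tilde w_i\,\psi(v_i).$$
The search direction is given by the usual kernel system with these weights:
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu\tilde w\,v\,\psi'(v). \tag{4}$$
A starting phase uses only the one-sided part of the kernel:
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=K\mu\tilde w\,v\,(e-v)_+ . \tag{5}$$
In Fig. 1, the quantities $\tilde w$, $v$ and $\Phi$ always refer to the current $x$, $s$ and $\mu$.

```
Input: the splitting (2), a strictly feasible pair (x0, s0),
       an accuracy ε > 0, a fixed update parameter 0 < θ < 1.

(x, s) := (x0, s0);   μ := min_i x_i s_i / (2r);   α := 2/K
while x^T s > 5τμ do                        (starting phase)
    solve (5);   (x, s) := (x, s) + α(Δx, Δs)
    μ := (1 + 1/K) μ
while x^T s > ε do                          (outer iteration)
    μ := (1 − θ) μ
    while Φ > τ do                          (inner iteration)
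        solve (4);   (x, s) := (x, s) + α(Δx, Δs)
```

Fig. 1. Weighted large-update algorithm for LCP.

## 3. The New Kernel Function and Its Weights

Fix $q>1$, $\beta\in[0,1]$ and $\theta\in(0,1)$. We use the following parameters, whose numerical constants are not optimized:
$$L=1+\log\frac nr,\qquad \eta=\frac1{8L},\qquad c=\frac\eta k,\qquad \delta=\frac c{10^3},\qquad \gamma=\frac{c\delta}{10^4},$$
$$H=1+q2^{q+1},\qquad \tau=\frac{10^6Hr}{(1-\theta)c},\qquad \bar\tau=\frac{5\tau}{1-\theta},\qquad K=\frac{\tau}{40\gamma\sqrt r}.$$
Thus $K=\Theta(k^3L^3\sqrt r)$ for fixed $q$ and $\theta$. Since $H\ge5$ and $c\le1/8$, substitution gives
$$\frac HK\le\frac c{1000},\qquad \frac{\bar\tau}{K^2}\le\frac{c\gamma^2}{625},\qquad \frac{3\sqrt r}{K}\le\frac{c\gamma}{200},\qquad \frac r\tau\le\frac c{512}. \tag{6}$$

Our kernel function is
$$\psi(t)=\psi_\beta(t)+\frac K2(1-t)_+^2,\qquad t>0. \tag{7}$$
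It is strictly convex and continuously differentiable, with $\psi(1)=\psi'(1)=0$. It tends to infinity at $0$ and at $\infty$.

**Lemma 3.1.** *We have $\psi(t)\ge\frac12(t-1)^2$ for all $t>0$. Moreover,*
$$\psi(t)\le K(1-t)^2,\qquad 1-t\le-\frac{\psi'(t)}K\le\Big(1+\frac c{1000}\Big)(1-t)\qquad(\tfrac12\le t\le1), \tag{8}$$
$$\psi(t)\le\frac{t^2}2,\qquad t-\frac1t\le\psi'(t)\le\min\{t,\,K(t-1)\}\qquad(t\ge1). \tag{9}$$

*Proof.* We have
$$\psi_\beta'(t)=t-\beta t^{-1}-(1-\beta)t^{-q},\qquad \psi_\beta''(t)=1+\beta t^{-2}+(1-\beta)qt^{-q-1}.$$
So $\psi_\beta''\ge1$ everywhere, and $\psi_\beta''\le H\le cK/1000$ on $[\frac12,\infty)$. Integrating from $1$ gives the first claim, (8), and $\psi'(t)\le K(t-1)$ for $t\ge1$. The rest of (9) follows from the formulas for $\psi_\beta$ and $\psi'_\beta$. □

We now define the weights. Put $z=\log(x/s)$, so that $D=\operatorname{diag}(\exp(z/2))$, and let
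$$F=(I+DBD)^{-1}DU,\qquad \nu_J=\frac{r|J|}{n}.$$
The matrix $F$ has rank $r$. Given positive numbers $\ell_J$, let $\Lambda$ be the diagonal matrix with entry $(\ell_J/\nu_J)^{-\eta/2}$ at every index of $J$. Let $\Pi$ be the orthogonal projector onto the range of $\Lambda F$, and put $\sigma_i=\Pi_{ii}$.

**Lemma 3.2.** *For every $z\in\mathbb R^n$, the equations*
$$\ell_J=\nu_J+\sum_{i\in J}\sigma_i\qquad\text{for all }J \tag{10}$$
*have a unique positive solution, which depends smoothly on $z$. For this solution, $\exp(-1/16)\le\Lambda_{ii}\le1$.*

*Proof.* We have $\sigma_i=\Lambda_{ii}^2F_i(F^T\Lambda^2F)^{-1}F_i^T$. If every $\log\ell_J$ changes by at most $a$, then every $\sigma_i$ changes by a factor between $\exp(-2\eta a)$ and $\exp(2\eta a)$. In the variables $\log\ell_J$, (10) is thus a fixed-point equation for a smooth map with Lipschitz constant $2\eta\le1/4$ in the maximum norm. Banach's theorem and the implicit function theorem give the first claim. The second follows from $1\le\ell_J/\nu_J\le1+n/r\le\exp L$. □

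From now on, $\ell$ and $\sigma$ refer to this solution. For $i\in J$, define
$$g_J=\sqrt{r\,\frac{x_J^Ts_J}{x^Ts}},\qquad T_J=\ell_J+g_J^2,\qquad f_i=\frac{\eta T_J}{|J|},\qquad w_i=\sigma_i+f_i. \tag{11}$$
None of these quantities depends on $\mu$. Since $\sum_i\sigma_i=r$ and $\sum_JT_J=3r$, we have
$$\sum_iw_i=(1+3\eta)r,\qquad \sum_{i\in J}w_i\le2T_J,\qquad f_i\ge cT_J\ge\frac c2\,w_i\quad(i\in J). \tag{12}$$

The algorithm does not need $w$ exactly. It may use any $\tilde w$ with
$$\sqrt w\le\sqrt{\tilde w}\le(1+1/K)\sqrt w. \tag{13}$$
In particular, $\sum_i\tilde w_i\le2r$.

**Remark 3.3 (Cost of an iteration).** Start the fixed-point iteration for (10) at $\ell=\nu$, where the logarithmic error is at most $L$. After $O(\log K)$ rounds, $w$ is known within a factor $\exp(1/(2K))$, and multiplying by this factor gives (13). Forming $F$ and solving the Newton system by the Woodbury formula take $O(n(k^2+r^2))$ operations. Each fixed-point round takes $O(nr^2)$, counting a real power as one operation. So an iteration, including the weights, costs $O(nk^2+nr^2\log K)$ operations.

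## 4. Eligibility of the Weights

The weights must have two properties. First, they must control the influence of the whole system on a single block.

**Lemma 4.1.** *If $u=Q\xi$, then $\|u\|\le\|\xi\|$ and $\|u_J\|\le\|\xi_J\|+3\sqrt{\ell_J}\,\|\xi\|$.*

*Proof.* The first inequality holds because $Q$ is a contraction. By the resolvent identity,
$$Q-Q_0=-2FV^TD(I+DMD)^{-1}.$$
So $\zeta=(Q-Q_0)\xi$ lies in the range of $F$, and $\|\zeta\|\le2\|\xi\|$. Hence $\Lambda\zeta=\Pi\Lambda\zeta$. Since $\|\Pi_J\|^2=\sum_{i\in J}\sigma_i\le\ell_J$, Lemma 3.2 gives
$$\|\zeta_J\|\le\exp(1/16)\sqrt{\ell_J}\,\|\zeta\|\le3\sqrt{\ell_J}\,\|\xi\|.$$
Finally, $\|(Q_0\xi)_J\|\le\|\xi_J\|$. □

Second, the weights must move no faster than the iterate. For $i\in J$, put
$$\rho_i=\sqrt{\sigma_i+\eta\ell_J/|J|},\qquad\text{so that}\qquad w_i=\rho_i^2+\frac{\eta}{|J|}\,g_J^2. \tag{14}$$

**Lemma 4.2.** *Let $y\in\mathbb R^n$, and let a dot denote differentiation with respect to $\lambda$ along $z+\lambda y$. At any point of this line, put*
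$$a_S=\frac12\Big(\sum_{i\in S}\sigma_iy_i^2\Big)^{1/2},\qquad a=a_{[n]},\qquad \bar a_J=a_J+2\sqrt{\ell_J}\,a.$$
*Then, for every block $J$ and $i\in J$,*
$$\|\dot\rho\|\le a,\qquad \|\dot\rho_J\|\le\bar a_J,\qquad \Big|\frac{d}{d\lambda}\sqrt{\ell_J}\Big|\le\bar a_J,\qquad |\dot\sigma_i|\le2\sqrt{\ell_J}\,\bar a_J .$$

*Proof.* Let $Y=\operatorname{diag}(y)$, so that $\dot D=YD/2$. Differentiating $(I+DBD)F=DU$ gives
$$(I+DBD)\dot F=\tfrac12(I-DBD)YF,\qquad\text{that is,}\qquad \dot F=\tfrac12Q_0YF.$$
Put $h_J=\dot\ell_J/\ell_J$, and let $\Omega$ be the diagonal matrix with entry $h_J$ at every index of $J$. The matrix $\Lambda$ is scalar on each block, so it commutes with $Q_0Y$. Thus
$$\frac d{d\lambda}(\Lambda F)=\tfrac12(Q_0Y-\eta\Omega)\Lambda F.$$

At the point considered, write $\Pi=AA^T$ with $A^TA=I$, and set
$$Z=Q_0YA,\qquad W=Z-\eta\Omega A,\qquad E=(I-\Pi)W.$$
The derivative of the projector is $\dot\Pi=\frac12(EA^T+AE^T)$. Together with (10), this gives
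$$\dot\sigma_i=\langle A_i,E_i\rangle,\qquad \ell_Jh_J=\langle A_J,E_J\rangle. \tag{15}$$
Since $\|A_i\|^2=\sigma_i$ and the blocks of $Q_0$ are contractions, $\|Z_J\|\le2a_J$ and $\|Z\|\le2a$.

Define $N_J\ge0$ by $N_J^2=\|E_J\|^2+2\eta\ell_Jh_J^2$. By (15),
$$\|E\|^2=\langle E,W\rangle=\langle E,Z\rangle-\eta\sum_J\ell_Jh_J^2.$$
Using $2\langle E,Z\rangle\le\|E\|^2+\|Z\|^2$, we obtain
$$\sum_JN_J^2\le\|Z\|^2\le4a^2. \tag{16}$$
In particular, $\|W\|\le\|Z\|+\eta(\sum_J\ell_Jh_J^2)^{1/2}\le4a$. Applying (15) again,
$$N_J\le\|E_J+\eta h_JA_J\|=\|Z_J-A_JA^TW\|\le2a_J+4\sqrt{\ell_J}\,a=2\bar a_J. \tag{17}$$

For $i\in J$, the Cauchy–Schwarz inequality yields
$$4\dot\rho_i^2=\frac{\big(\langle A_i,E_i\rangle+\eta\ell_Jh_J/|J|\big)^2}{\sigma_i+\eta\ell_J/|J|}\le\|E_i\|^2+\frac{\eta\ell_Jh_J^2}{|J|}.$$
So $2\|\dot\rho_J\|\le N_J$, and the first two claims follow from (16) and (17). By (15), both $|\dot\sigma_i|$ and $|\dot\ell_J|$ are at most $\sqrt{\ell_J}\,N_J$. This proves the last two. □

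## 5. Analysis of the Algorithm

### 5.1. Determining a default step size

We call $\xi$ *admissible* if
$$p+\xi\ge\sqrt w,\qquad \|\xi\|\le\Big(1+\frac c{500}\Big)\gamma,\qquad \|\xi_J\|\le\Big(1+\frac c{500}\Big)\delta\sqrt{T_J}\quad\text{for all }J.$$
A superscript $+$ marks values after the step, with $\mu$ unchanged.

**Lemma 5.1.** *Let $\|p\|^2\ge\tau$ and let $\xi$ be admissible. Then the step $\xi$ leads to a strictly feasible pair, and $d^*=(\sqrt{w^+}-p^+)_+$ satisfies*
$$\|d^*\|\le\Big(1-\frac c{200}\Big)\gamma,\qquad \|d_J^*\|\le\Big(1-\frac c{200}\Big)\delta\sqrt{T_J^+}\quad\text{for all }J.$$

*Proof.* The case $\xi=0$ is trivial, so let $\xi\neq0$. We treat both estimates together by letting $S$ be either $[n]$ or a block. Put $u=Q\xi$, $\hat p=p+\xi$ and
$$m_{[n]}=0,\qquad m_J=\sqrt{T_J}\,\|\xi\|,\qquad R_S=\|\xi_S\|+3m_S,\qquad \chi_S=\Big(\sum_{i\in S}\frac{f_i}{w_i}u_i^2\Big)^{1/2}.$$
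By Lemma 4.1, admissibility and (12),
$$\|u_S\|\le R_S,\qquad R_J\le2\delta\sqrt{T_J},\qquad |u_i|\le\frac{\sqrt{cf_i}}{500},\qquad \chi_S^2\ge\frac c2\|u_S\|^2. \tag{18}$$

*Feasibility.* We have $\hat p>0$ and $\hat p^2-u^2\ge w-f/4>0$. By (3), the new pair is strictly feasible, and
$$0\le\hat p-p^+=\frac{u^2}{\hat p+p^+}\le\frac{u^2}{\sqrt w}\le|u|. \tag{19}$$

*The change of $\rho$.* By (3), $y=z^+-z=2\operatorname{artanh}(u/\hat p)$. Since $\operatorname{artanh}t\le t/\sqrt{1-t^2}$ on $[0,1)$,
$$\frac{y_i^2}4\le\frac{u_i^2}{w_i-f_i/4}.$$
Write $\sigma(\lambda)$, $\ell(\lambda)$ and $a_S(\lambda)$ for the values at $z+\lambda y$. We claim that
$$\sigma(\lambda)\le\sigma+f/2,\qquad \ell_J(\lambda)\le4T_J\quad\text{for all }J \tag{20}$$
for $0\le\lambda\le1$. These inequalities hold strictly at $\lambda=0$. On any interval $[0,\lambda_0]\subseteq[0,1]$ where they hold,
$$a_S(\lambda)^2\le\sum_{i\in S}u_i^2\,\frac{w_i-f_i/2}{w_i-f_i/4}\le\|u_S\|^2-\frac{\chi_S^2}4 .$$
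Hence $\bar a_J(\lambda)\le R_J+4m_J\le3\delta\sqrt{T_J}$ there, and Lemma 4.2 gives
$$\big|\sqrt{\ell_J(\lambda)}-\sqrt{\ell_J}\big|\le3\delta\sqrt{T_J},\qquad |\sigma_i(\lambda)-\sigma_i|\le12\delta T_J<\frac{f_i}2 . \tag{21}$$
So (20) remains strict at $\lambda_0$, and the claim follows by continuity. Integrating Lemma 4.2 over $[0,1]$ now yields
$$\|(\rho^+-\rho)_S\|\le\Big(\|u_S\|^2-\frac{\chi_S^2}4\Big)^{1/2}+4m_S. \tag{22}$$

*The change of $g$.* By (19), $\|(p^+-p)_S\|\le2R_S$. In particular, $\|p^+\|\ge\sqrt\tau/2$. Since $g_J=\sqrt r\,\|p_J\|/\|p\|$,
$$|g_J^+-g_J|\le\frac{\sqrt r\,\|(p^+-p)_J\|+g_J\|p^+-p\|}{\|p^+\|}.$$
We use $\sum_Jg_J^2=r$ if $S=[n]$, and $g_J\le\sqrt{T_J}$ if $S=J$. In both cases,
$$\Big(\sum_{J\subseteq S}(g_J^+-g_J)^2\Big)^{1/2}\le8\sqrt{r/\tau}\,R_S+m_S. \tag{23}$$

*The change of $w$.* By (14), $\sqrt{w_i}$ is the length of the plane vector $(\rho_i,\sqrt{\eta/|J|}\,g_J)$. Therefore
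$$\|(\sqrt{w^+}-\sqrt w)_S\|^2\le\|(\rho^+-\rho)_S\|^2+\eta\sum_{J\subseteq S}(g_J^+-g_J)^2.$$
We insert (22) and (23), and use $64\eta r/\tau\le c/64$ and then (18):
$$\begin{aligned}
\|(\sqrt{w^+}-\sqrt w)_S\|&\le\Big(\|u_S\|^2-\frac{\chi_S^2}4+\frac c{64}R_S^2\Big)^{1/2}+5m_S\\
&\le\Big(\Big(1-\frac{3c}{64}\Big)R_S^2-\frac{\chi_S^2}8\Big)^{1/2}+5m_S\\
&\le\Big(1-\frac{3c}{128}\Big)R_S-\frac{\chi_S^2}{16R_S}+5m_S.
\end{aligned}$$

*The estimate of $d^*$.* From $\hat p\ge\sqrt w$ and (19),
$$d^*\le\big|\sqrt{w^+}-\sqrt w\big|+u^2/\sqrt w.$$
By (18) and the arithmetic-geometric mean inequality,
$$\|(u^2/\sqrt w)_S\|\le\frac{\sqrt c}{500}\,\chi_S\le\frac{\chi_S^2}{16R_S}+\frac c{128}R_S.$$
Adding the two estimates gives
$$\|d_S^*\|\le\Big(1-\frac c{64}\Big)\|\xi_S\|+8m_S .$$
For $S=[n]$, this proves the first assertion.

For $S=J$, we have $8m_J\le16\gamma\sqrt{T_J}=\frac c{625}\delta\sqrt{T_J}$. So $\|d^*_J\|\le(1-0.012c)\delta\sqrt{T_J}$. Moreover, (21) and (23) show that
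$$\sqrt{T_J^+}\ge(1-4\delta)\sqrt{T_J}=(1-0.004c)\sqrt{T_J}.$$
The second assertion follows. □

Let $d=(\sqrt{\tilde w}-p)_+$ be the amount by which $p$ falls short of its target. We call $(x,s,\mu)$ *proper* if $(x,s)$ is strictly feasible and
$$\|d\|\le\gamma,\qquad \|d_J\|\le\delta\sqrt{T_J}\quad\text{for all }J. \tag{24}$$
By (12), a proper triple satisfies $1-v_i\le\delta/\sqrt c\le\frac12$ for all $i$.

With the default step size $\alpha=2/K$, an iteration of the starting phase is the step $\xi=d$. An inner iteration is the step
$$\xi=-\frac1K\sqrt{\tilde w}\,\psi'(v).$$

**Lemma 5.2.** *Let $(x,s,\mu)$ be proper and $\|p\|^2\ge\tau$. Then an iteration of the starting phase, including its increase of $\mu$, leads to a proper triple. If also $\|p\|^2\le\bar\tau$, the same holds for an inner iteration.*

*Proof.* The step $\xi=d$ is admissible by (13) and (24). For an inner iteration, Lemma 3.1 gives
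$$\begin{aligned}
d_i\le\xi_i&\le(1+c/1000)\,d_i&&\text{if }v_i<1,\\
0\le-\xi_i&\le\min\{p_i/K,\ p_i-\sqrt{\tilde w_i}\}&&\text{if }v_i\ge1.
\end{aligned} \tag{25}$$
Thus $p+\xi\ge\sqrt{\tilde w}\ge\sqrt w$. By (6),
$$\|\xi\|^2\le\Big(1+\frac c{1000}\Big)^2\gamma^2+\frac{\bar\tau}{K^2}\le\Big(1+\frac c{500}\Big)^2\gamma^2.$$
Also $\|p_J\|^2=\|p\|^2g_J^2/r\le\bar\tau T_J$, so $\|p_J\|/K\le\gamma\sqrt{T_J}$. Hence
$$\|\xi_J\|\le\Big(\Big(1+\frac c{1000}\Big)\delta+\gamma\Big)\sqrt{T_J}\le\Big(1+\frac c{500}\Big)\delta\sqrt{T_J}.$$
So this step is admissible too, and Lemma 5.1 applies in both cases.

In the starting phase, the increase of $\mu$ multiplies $p^+$ by a number in $[1-\frac1{2K},1]$. Together with (13), this shows that in both cases the new vector $d$ is at most $d^*+2\sqrt{w^+}/K$. By (12) and (6), the added term has norm at most $c\gamma/200$, and its restriction to $J$ has norm at most $c\delta\sqrt{T_J^+}/200$. Therefore (24) holds again. □

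### 5.2. Decrease of the complementarity gap during an inner iteration

Since the weights change, we measure progress by $\|p\|^2=x^Ts/\mu$. The next lemma relates this quantity to $\Phi$.

**Lemma 5.3.** *Let $(x,s,\mu)$ be proper. If $\Phi>\tau$, then $\|p\|^2>\tau$. If $\Phi\le\tau$, then $\|p\|^2\le5\tau$.*

*Proof.* By (8) and (9),
$$\Phi\le\tfrac12\|p\|^2+K\gamma^2\le\tfrac12\|p\|^2+\tfrac12\tau,$$
which proves the first claim. Lemma 3.1 also gives $\|p-\sqrt{\tilde w}\|^2\le2\Phi$. So $\Phi\le\tau$ implies $\|p\|^2\le4\tau+4r\le5\tau$. □

**Theorem 5.4.** *Under the respective hypotheses of Lemma 5.2, an iteration of either kind multiplies $x^Ts/\mu$ by at most $1-\frac1{2K}$.*

*Proof.* By (3), $\|p^+\|\le\|\hat p\|$. If $v_i<1$, then $0\le\xi_i\le2d_i$ for both kinds of step, so
$$\hat p_i^2-p_i^2\le4d_i(p_i+d_i)=4d_i\sqrt{\tilde w_i}.$$
The sum of these terms is at most $4\gamma\sqrt{2r}\le\tau/(4K)\le\|p\|^2/(4K)$.

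In the starting phase, the other entries of $\xi$ vanish. After the increase of $\mu$, the factor is therefore at most
$$\frac{1+1/(4K)}{1+1/K}\le1-\frac1{2K}.$$

In an inner iteration, (9) and (25) give, for $v_i\ge1$,
$$\hat p_i^2\le p_i\hat p_i=p_i^2-\frac{\tilde w_iv_i\psi'(v_i)}K\le p_i^2-\frac{p_i^2-\tilde w_i}K.$$
Moreover, $\sum_{v_i\ge1}(p_i^2-\tilde w_i)\ge\|p\|^2-2r\ge\frac34\|p\|^2$. Summing over all indices completes the proof. □

## 6. Iteration Complexity

Put
$$G_0=(x^0)^Ts^0,\qquad \Gamma=\frac{G_0}{\min_ix_i^0s_i^0}\ \ge n.$$

### 6.1. Inner iteration bound

**Lemma 6.1.** *The starting phase takes at most $1+2K\log\Gamma$ iterations. It ends at a proper triple with $x^Ts\le5\tau\mu$ and $\mu\le\Gamma G_0/r$.*

*Proof.* Initially $p_i^2\ge2r\ge\tilde w_i$ for all $i$, so $d=0$ and the triple is proper. Also $\|p\|^2=2r\Gamma$. As long as $\|p\|^2>5\tau$, Lemma 5.2 and Theorem 5.4 apply. Since $5\tau\ge2r$, the iteration bound follows. The initial value $G_0/(2r\Gamma)$ of $\mu$ is multiplied by at most $\exp(1/K)\Gamma^2\le2\Gamma^2$. □

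**Lemma 6.2.** *Suppose that an outer iteration begins at a proper triple with $x^Ts\le5\tau\mu$. Then it ends at such a triple, after at most $1+2K\log\frac5{1-\theta}$ inner iterations.*

*Proof.* The update of $\mu$ increases $p$ and leaves $\tilde w$ and the $T_J$ unchanged. So the triple stays proper, and now $\|p\|^2\le\bar\tau$.

While $\Phi>\tau$, Lemma 5.3 gives $\|p\|^2>\tau$. By Lemma 5.2 and Theorem 5.4, each inner iteration then leads to a proper triple and multiplies $\|p\|^2$ by at most $1-\frac1{2K}$. This can happen at most $1+2K\log(\bar\tau/\tau)$ times. On exit, $\|p\|^2\le5\tau$ by Lemma 5.3. □

### 6.2. Total iteration bound

**Theorem 6.3.** *Let $M$ be positive semidefinite with a given splitting (2), and let $(x^0,s^0)$ be strictly feasible. Fix $q>1$, $\beta\in[0,1]$ and $\theta\in(0,1)$. For $0<\varepsilon\le G_0$, the algorithm of Fig. 1 returns a strictly feasible pair with $x^Ts\le\varepsilon$ after*
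$$O\Big(k^3\sqrt r\,\Big(1+\log\frac nr\Big)^3\log\frac{\Gamma G_0}{\varepsilon}\Big)$$
*iterations, including those of the starting phase. Each iteration solves one Newton system and computes the weights once. The implied constant depends only on $q$ and $\theta$.*

*In particular, if $x^0s^0=e$ and $\varepsilon\le1$, the number of iterations is*
$$O\Big(k^3\sqrt r\,\Big(1+\log\frac nr\Big)^3\log\frac n\varepsilon\Big).$$

*Proof.* By Lemmas 6.1 and 6.2, after $j$ outer iterations we have
$$x^Ts\le5\tau(1-\theta)^j\,\Gamma G_0/r.$$
So the number of outer iterations is at most
$$1+\frac1\theta\log\frac{5\tau\Gamma G_0}{r\varepsilon}.$$
Since $\tau/r=O(kL)=O(n^2)$ and $\Gamma\ge n\ge2$, this is $O(\log(\Gamma G_0/\varepsilon))$. Each outer iteration contains $O(K)$ inner iterations, and the starting phase has $O(K\log\Gamma)$ iterations. The first bound follows from $K=O(k^3L^3\sqrt r)$. If $x^0s^0=e$, then $\Gamma=G_0=n$, which gives the second. □

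## 7. Examples

We apply Theorem 6.3 to three classes of problems. In each case we assume a strictly feasible start with $x^0s^0=e$, and $\varepsilon\le1$.

**Example 7.1 (No structure).** Take the trivial splitting of Remark 2.1. Then $\sigma=e$, and the weights are explicit:
$$w_i=\frac54+\frac{n\,x_is_i}{8\,x^Ts}.$$
The bound is $O(\sqrt n\log\frac n\varepsilon)$. It is smaller by a factor $\log n$ than the best large-update bound of [3], and it has the same order as the bounds of [1, 10].

**Example 7.2 (Diagonal plus low rank).** Let $M$ be positive semidefinite and equal to a nonnegative diagonal matrix plus a matrix of rank $r$, as in factor models. Then $k=1$. The bound has the square-root dependence on $r$ known for LO from [11], although $M$ may be nonsymmetric and of full rank.

**Example 7.3 (Block-angular problems).** Consider the convex problem
$$\min\ \sum_{j=1}^N\Big(\tfrac12y_j^TP_jy_j+c_j^Ty_j\Big)\quad\text{subject to}\quad A_jy_j\ge b_j,\quad y_j\ge0,\quad \sum_{j=1}^NC_jy_j\ge b_0 .$$
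Suppose that there are $m\ge1$ linking constraints, and that each subproblem has at most $k$ variables and rows of $A_j$ together.

The optimality conditions form a monotone LCP. Let $B$ consist of the blocks
$$\begin{pmatrix}P_j&-A_j^T\\A_j&0\end{pmatrix}$$
and of $m$ zero blocks of size one. The nonzero entries of $M-B$ lie in $m$ rows and $m$ columns, so we can take $r\le2m$. The bound is then
$$O\Big(k^3\sqrt m\,\log^3n\,\log\frac n\varepsilon\Big).$$
The same argument applies with $m$ linking variables, and hence to two-stage stochastic programs with $N$ scenarios.

If every subproblem has at least one variable and one row, then the rank and the nullity of the standard-form constraint matrix are both at least $N$. In the linear case, the bound of [11] therefore contains the factor $\sqrt N$, whereas ours is polylogarithmic in $N$.

| Method | Problem class | Iterations divided by $\log\frac n\varepsilon$ |
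|---|---|---|
| [3], large update | monotone LCP | $O(qn^{\frac{q+1}{2q}})$, at best $O(\sqrt n\log n)$ |
| [1, 10] | monotone LCP | $O(\sqrt n)$ |
| [11] | LO | $\sqrt{\text{rank}}\,\log^{O(1)}n$ |
| Theorem 6.3, large update | monotone LCP with splitting (2) | $O\big(k^3\sqrt r\,(1+\log\frac nr)^3\big)$ |

Table 1. Iteration bounds, omitting terms that depend on the initialization.

## 8. Conclusion

For a strictly feasible monotone LCP whose matrix is given as a block-diagonal part plus a low-rank part, we have bounded the number of iterations of a large-update kernel method in terms of the block size and the coupling rank. Apart from these two parameters, the dimension enters only through logarithms. The result improves the large-update bound of [3] for every monotone LCP, and it goes below $\sqrt n$ when the blocks and the coupling rank are small.

We do not obtain a bound below $\sqrt n$ for unstructured matrices, and we do not address how to find the best splitting. The constants are large, and no numerical tests were carried out. Whether the factor $k^3$ can be reduced to $\sqrt k$ is left open.
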